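# A SHORT PROOF OF DE LEEUW'S CONVERGENCE THEOREM FOR MULTIDIMENSIONAL SCALING

Claude

*Autonomous unpublished manuscript*

We give a short proof of De Leeuw's convergence theorem for the Euclidean B-matrix (SMACOF) algorithm, for nonnegative dissimilarities, irreducible nonnegative weights, and any start that is not mapped to zero. Each step maximizes a linear function over one fixed compact set, and the theorem follows by comparing the maximizer with the previous iterate. Two clauses of the theorem are false as printed, and we prove them in corrected form. Monotonicity may fail in the initial step, and at a nondifferentiable limit the fixed point equation must be read as an inclusion. The method also covers ratios of gauges, and nonmetric scaling with normalized nonnegative disparities.

## 1: INTRODUCTION

In metric multidimensional scaling (MDS) we are given *dissimilarities* $\delta_{ij}\ge0$ and *weights* $w_{ij}\ge0$ for $1\le i<j\le n$. All sums below run over these pairs. The weights are *irreducible*: the pairs with $w_{ij}>0$ form a connected graph on $\{1,\dots,n\}$. A *configuration* is an $n\times p$ matrix $X$ with rows $x_1',\dots,x_n'$ and Euclidean distances $d_{ij}(X)=|x_i-x_j|$. Put

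$$\rho(X)=\sum w_{ij}\delta_{ij}d_{ij}(X),\qquad \eta^2(X)=\sum w_{ij}d_{ij}^2(X),\qquad \eta_\delta^2=\sum w_{ij}\delta_{ij}^2 .$$

The least squares loss is $\sigma=\eta_\delta^2-2\rho+\eta^2$. Apart from the choice of scale, minimizing it is the same as maximizing

$$\lambda(X)=\frac{\rho(X)}{\eta_\delta\,\eta(X)} .$$

Let $e_1,\dots,e_n$ be the standard basis of $R^n$. Let $s_{ij}(X)=1/d_{ij}(X)$ if $d_{ij}(X)>0$, and $s_{ij}(X)=0$ otherwise. Define

$$V=\sum w_{ij}(e_i-e_j)(e_i-e_j)',\qquad B(X)=\sum w_{ij}\delta_{ij}s_{ij}(X)(e_i-e_j)(e_i-e_j)'.$$

With $V^+$ the Moore-Penrose inverse, the *B-matrix algorithm* is

$$X^{k+1}=G(X^k),\qquad G(X)=V^+B(X)X .$$

We assume $\rho(X^0)>0$. Otherwise $X^1=0$, and $\lambda(X^1)$ is undefined.

Our subject is theorem 5.3 of De Leeuw (1977), the main result of that paper. It says that $\rho$, $\eta$ and $\lambda$ increase to limits along the iterates, that the steps tend to zero, and that accumulation points are fixed points, with $\nabla\lambda=0$ whenever the gradient exists. We prove it in sections 3 and 4, with two corrections, and show in section 5 that both corrections are needed. Sections 6 and 7 treat the two companion theorems of the same paper. Throughout, "increasing" means nondecreasing.

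## 2: PREVIOUS WORK

The iteration is due to Guttman (1968). De Leeuw (1977), building on Robert (1967), derives a chain of inequalities from trace formulas and a minorization of $\rho$, and bounds the iterates by a further estimate. He then infers from the case of equality that accumulation points are fixed by $G$. This step has a gap, because $G$ is discontinuous where points coincide. The conclusion is repeated in De Leeuw (2024).

The proof that has become standard uses *majorization* (De Leeuw and Heiser, 1980; De Leeuw, 1988). It builds a quadratic upper bound for $\sigma$ at each iterate and minimizes it. To deal with accumulation points it passes to the limit in the update. This requires either an assumption that makes $G$ continuous, or the subdifferential of $\rho$ and the fact that it is a closed map. The second route, combined with the convergence theory of Zangwill (1969), already appears in section 6 of the 1977 paper. Thus the set-valued notion of a fixed point is not new.

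The closest work outside MDS is theorem 1 of Felzenszwalb, Klivans and Paul (2021). They study sequences in a compact set in which each term maximizes the inner product with its predecessor. Comparing the two terms, they show that the norms increase, the steps vanish, and accumulation points are set-valued fixed points. We use the same comparison, and write it out in full.

Our observation, which we have not seen elsewhere, is that the B-matrix algorithm is exactly such an iteration, on a linear image of a product of balls. This set is the polar unit ball of $\rho$, so it is implicit in De Leeuw's theorem 6.5. Writing it down simplifies the proof in three ways.

- One termwise maximization gives De Leeuw's chain of inequalities. No majorizing function is constructed, and $\sigma$ plays no part.
- Boundedness needs no estimate, because the iterates lie in the set.
- Being a fixed point becomes the scalar equation $\rho=\eta^2$ on this set, and that equation holds at accumulation points by continuity. No limit is taken in the update, so subdifferential calculus, closed maps and general convergence theorems are not needed.

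## 3: PROBLEM MANIPULATION: FREE DIRECTIONS

Translating a configuration changes none of $\rho,\eta,\lambda,G$. We therefore work in the space $E$ of configurations whose columns sum to zero. By irreducibility, $\operatorname{tr}X'VX=\eta^2(X)$ vanishes only if all rows of $X$ are equal. Hence

$$\langle X,Y\rangle=\operatorname{tr}X'VY$$

is an inner product on $E$ with norm $\eta$, and $V^+$ inverts $V$ on $E$.

The update depends on $X$ only through the directions of the differences $x_i-x_j$. We let these directions vary freely, and define

$$K=\Big\{\,V^+\sum w_{ij}\delta_{ij}(e_i-e_j)u_{ij}'\ :\ u_{ij}\in R^p,\ |u_{ij}|\le1\Big\}.$$

This is a compact subset of $E$. Let $M(X)$ be the set of maximizers of $\langle X,\cdot\rangle$ over $K$.

**Theorem 3.1:** For all $X\in E$ we have $\max_{Y\in K}\langle X,Y\rangle=\rho(X)$ and $G(X)\in M(X)$.

**Proof:** If $Y\in K$ is given by the vectors $u_{ij}$, then

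$$\langle X,Y\rangle=\sum w_{ij}\delta_{ij}(x_i-x_j)'u_{ij}\le\sum w_{ij}\delta_{ij}|x_i-x_j|=\rho(X).$$

The choice $u_{ij}=s_{ij}(X)(x_i-x_j)$ gives equality, and it gives $Y=G(X)$. //

## 4: THE EUCLIDEAN CASE

Write $\rho_k,\eta_k,\lambda_k$ for the values of $\rho,\eta,\lambda$ at $X^k$.

**Theorem 4.1:** Suppose $\rho(X^0)>0$.

a) For $k\ge1$ the sequences $\rho_k,\eta_k,\lambda_k$ are increasing and bounded. Their limits satisfy $\rho_\infty=\eta_\infty^2>0$ and $\lambda_\infty=\rho_\infty/(\eta_\delta\eta_\infty)$.

b) The sequence $X^k$ has accumulation points. Each accumulation point $X$ satisfies $\lambda(X)=\lambda_\infty$ and $X\in M(X)$. If $\lambda$ is differentiable at $X$, then $X=V^+B(X)X$ and $\nabla\lambda(X)=0$.

c) $X^{k+1}-X^k\to0$.

**Proof:** For $k\ge1$ the iterate $X^k$ lies in $K$, so it competes in the maximization that produces $X^{k+1}$. By theorem 3.1 and the Cauchy-Schwarz inequality,

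$$\eta_k^2=\langle X^k,X^k\rangle\ \le\ \rho_k=\langle X^k,X^{k+1}\rangle\ \le\ \eta_k\eta_{k+1}.\tag{1}$$

Since $\langle X^0,X^1\rangle=\rho_0>0$, we have $\eta_1>0$. By (1) the $\eta_k$ increase, and they are bounded because $K$ is. The other two sequences interlace with them,

$$\eta_k^2\le\rho_k\le\eta_{k+1}^2,\qquad \eta_k\le\eta_\delta\lambda_k\le\eta_{k+1},$$

which proves a. Part c follows from

$$\eta^2(X^{k+1}-X^k)=\eta_{k+1}^2-2\rho_k+\eta_k^2\to0 .$$

By compactness, accumulation points exist and lie in $K$. If $X$ is one, continuity gives $\lambda(X)=\lambda_\infty$ and $\langle X,X\rangle=\eta_\infty^2=\rho_\infty=\rho(X)$. This says that $X\in M(X)$.

Suppose finally that $\lambda$ is differentiable at $X$. Since $X\neq0$, so is $\rho=\eta_\delta\lambda\eta$. We take gradients with respect to $\langle\cdot,\cdot\rangle$. For any $Y\in M(X)$ the nonnegative function $\rho-\langle\cdot,Y\rangle$ vanishes at $X$, so $Y=\nabla\rho(X)$. Both $X$ and $G(X)$ lie in $M(X)$. Hence $X=G(X)=\nabla\rho(X)$, and

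$$\eta_\delta\nabla\lambda(X)=\frac{X}{\eta(X)}-\frac{\rho(X)\,X}{\eta^3(X)}=0 .$$

By translation invariance the ordinary gradient vanishes too. //

This completes the proof of the main theorem. Note that $\lambda$ is differentiable at an accumulation point $X$ if $d_{ij}(X)>0$ for all pairs with $w_{ij}\delta_{ij}>0$. In general, the case of equality in theorem 3.1 shows that $X\in M(X)$ means

$$VX=B(X)X+\sum_{d_{ij}(X)=0}w_{ij}\delta_{ij}(e_i-e_j)u_{ij}'\qquad\text{for some } |u_{ij}|\le1.$$

This is the printed fixed point equation, except that coincident points are allowed to keep a direction.

## 5: THE TWO CORRECTIONS

The printed part a does not exclude $k=0$. But $G(\beta X)=G(X)$ for all $\beta>0$, so a large multiple of any start makes $\rho$ and $\eta$ decrease in the initial step. This is only a matter of scale. If $\eta_0^2\le\rho_0$, then (1), and therefore part a, holds from $k=0$. We can always arrange this by rescaling $X^0$, which changes neither $\lambda_0$ nor any later iterate. In particular $\lambda_0\le\lambda_1$ always holds.

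The printed part b asserts $X=G(X)$ at every accumulation point. For $p=1$ this is true: $G$ takes finitely many values, so by part c the iterates are eventually constant. In the plane it is false.

**Theorem 5.1:** Let $n=4$ and $p=2$, let all weights be one, and let $\delta_{12}=\delta_{13}=\delta_{14}=4$ and $\delta_{23}=\delta_{24}=\delta_{34}=0$. There is a start with $\rho(X^0)>0$ for which $X^k$ converges to a configuration $X$ with $G(X)\ne X$.

**Proof:** Here $V^+$ acts on $E$ as division by 4. For $j=2,3,4$, row $j$ of $G(X)$ is therefore the unit vector in the direction of $x_j-x_1$, or zero if $x_j=x_1$. Row 1 is minus the sum of the other rows.

With $c=\cos\theta$ and $s=\sin\theta$, let $X(\theta)$ consist of the points

$$x_1=(2c-1,\,0),\qquad x_2=(1,\,0),\qquad x_3=(-c,\,s),\qquad x_4=(-c,\,-s).$$

Suppose $0<\theta\le\pi/4$, so that $2/3<c<1$. The differences $x_j-x_1$ are $(2-2c,\,0)$ and $(1-3c,\,\pm s)$. Thus $G(X(\theta))=X(\tilde\theta)$, where $\tilde\theta$ is the acute angle with

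$$0<\tan\tilde\theta=\frac{s}{3c-1}\le\frac23\tan\theta .$$

Starting at $X(\pi/4)$, the iterates therefore converge to $X(0)$. In $X(0)$ we have $x_1=x_2=(1,0)$. So the second row of $G(X(0))$ is $(0,0)$, while that of $X(0)$ is $(1,0)$. //

No other value of $s_{ij}$ at zero distances would restore the printed equation, because in $B(X)X$ this value is multiplied by $x_i-x_j=0$.

## 6: NONEUCLIDEAN METRICS

For Minkowski metrics De Leeuw maximizes a ratio $\phi/\psi$ of two *gauges* on a Euclidean space. These are finite, convex, positively homogeneous functions that are positive away from the origin. The *polar* of $\psi$ is $\psi^o(y)=\max\{\langle x,y\rangle:\psi(x)\le1\}$, and $\phi^o$ is defined likewise. In this section put $K=\{\phi^o\le1\}$ and $L=\{\psi\le1\}$. Both sets are compact.

We recall that $\phi(x)=\max_{y\in K}\langle x,y\rangle$, that the subdifferential $\partial\phi(x)$ is the set of maximizers, and that $\partial\psi^o(y)$ is the set of maximizers of $\langle\cdot,y\rangle$ over $L$ (Rockafellar, 1970, section 15 and corollary 23.5.3). Robert's algorithm starts with $\psi(x^0)=1$, and chooses $y^k\in\partial\phi(x^k)$ and $x^{k+1}\in\partial\psi^o(y^k)$.

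The following is theorem 6.7 of De Leeuw (1977), with the second ratio inverted, as his proof requires for the limits to agree. The inequalities are Robert's and De Leeuw's. The continuity argument of section 4 replaces the appeal to Zangwill.

**Theorem 6.1:** a) The ratios $\phi(x^k)/\psi(x^k)$ and $\psi^o(y^k)/\phi^o(y^k)$ increase to a common finite limit $\ell$.

b) Each accumulation point $(x,y)$ of $(x^k,y^k)$ satisfies $\psi(x)=\phi^o(y)=1$ and $\phi(x)=\langle x,y\rangle=\psi^o(y)=\ell$. Consequently $y\in\partial\phi(x)$ and $x\in\partial\psi^o(y)$.

**Proof:** Because $x^k\in L$ and $y^k\in K$,

$$\phi(x^k)=\langle x^k,y^k\rangle\le\psi^o(y^k)=\langle x^{k+1},y^k\rangle\le\phi(x^{k+1}).$$

These numbers are bounded, and they are positive because $\phi(x^0)>0$. A linear function can attain a positive maximum over the unit ball of a gauge only where the gauge equals one. So $\psi(x^k)=\phi^o(y^k)=1$, which gives a. The equations in b follow by continuity, and they say that $x$ and $y$ are the required maximizers. //

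## 7: NONMETRIC MDS

We return to Euclidean distances, and let $\Delta=(\delta_{ij})$ vary in a closed convex cone $\Gamma$ of nonnegative *disparities*. These are indexed by the pairs with $w_{ij}>0$, and have norm $\|\Delta\|^2=\sum w_{ij}\delta_{ij}^2$. Write $\rho_\Delta,G_\Delta,K_\Delta$ for the objects of sections 1 and 3. Define

$$D=\{\Delta\in\Gamma:\|\Delta\|\le1\},\qquad \rho(X)=\max_{\Delta\in D}\rho_\Delta(X),\qquad \eta_\delta=1 .$$

The normalized nonmetric algorithm uses $G(X)=G_{\hat\Delta}(X)$, where $\hat\Delta$ attains this maximum. If $\rho(X)>0$, then $\hat\Delta$ is the least squares projection of the distances on $\Gamma$, scaled to norm one. For this algorithm we obtain De Leeuw's theorem 7.1, with the same two corrections.

**Theorem 7.1:** Theorem 4.1 holds for the normalized nonmetric algorithm, with $M$ defined by $K=\bigcup_{\Delta\in D}K_\Delta$.

**Proof:** The set $K$ is compact, being a continuous image of the product of $D$ and finitely many balls. If $\Delta\in D$ and $Y\in K_\Delta$, then

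$$\langle X,Y\rangle\le\rho_\Delta(X)\le\rho(X),$$

with equality for $\Delta=\hat\Delta$ and $Y=G(X)$. So theorem 3.1 remains true. Moreover $\rho$ is continuous, as a maximum of linear functions over a compact set. The proof of theorem 4.1 used no other properties of $K$, $\rho$ or $G$. //
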